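\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\cG{{\mathcal G}}
\def\cS{{\mathcal S}}
\def\tO{\widetilde{O}}
\def\pf{\emph{Proof\/}: }
\def\qed{\hfill$\blacksquare$\medskip}

\begin{document}

\title{On the Smallest Presentations of Constrained Systems with One Forbidden Word}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Shannon cover of an irreducible constrained system with one forbidden word of length $n$ has exactly $n$ states. We ask how many states are needed if the presentation does not have to be deterministic. We show that, over a fixed alphabet, $\sqrt{n}\,(E\log n)^{O(1)}$ states suffice whenever the forbidden word contains no $E$th power. It follows that for almost all forbidden words the answer is $\sqrt n$, up to polylogarithmic factors. Some restriction on powers is necessary, since a word that begins or ends with an $r$th power requires $r$ states. We also show that the least possible answer, over all words of length $n$, is $\Theta(\log n)$.
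\end{abstract}

\section{Introduction}

A constrained system is usually specified by a list of forbidden words and studied through a labeled graph \cite{MRS}. The basic example has a single forbidden word. This case is still under active study \cite{CMRW,BMR}, and the graphs used for it are versions of the classical string-matching automaton. This paper concerns how far that graph is from being the smallest one.

We begin with some terminology. Fix an alphabet $\Sigma$ of size $q\ge2$. A \emph{labeled graph} is a finite directed graph, possibly with parallel edges, whose edges are labeled by letters of $\Sigma$. Its vertices are called \emph{states}. It is a \emph{presentation} of the set of words that label its finite paths. It is \emph{deterministic} if no two edges leaving a state have the same label. A \emph{subword} is a block of consecutive letters, and $\cS_w$ is the set of words that do not have $w$ as a subword. A smallest deterministic presentation is called a \emph{Shannon cover}.

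Let $w$ have length $n$. The construction of Crochemore, Mignosi and Restivo (CMR) \cite{CMR} presents $\cS_w$ with $n$ states. Manada and Kashyap \cite[Section~IV]{MK} proved that this graph is the Shannon cover whenever $\cS_w$ is irreducible. So in the deterministic setting only the length of $w$ matters. We study
\[
\mu(w)=\text{the least number of states in a presentation of }\cS_w,
\]
with no requirement of determinism.

Call $w$ \emph{$E$-power-free}, for an integer $E\ge2$, if it has no subword $u^E$ with $u$ non-empty. Our main result, Theorem~\ref{main}, is that every such word satisfies
\[
\mu(w)\le\sqrt n\,(E\log n)^{O(1)}.
\]
Almost all words are $O(\log n)$-power-free, and a counting argument shows that almost all words need $\Omega(\sqrt n)$ states. Thus the Shannon cover of a typical system $\cS_w$ has roughly the square of the number of states in a smallest presentation. The theorem also applies to words such as the prefixes of the Thue--Morse and Fibonacci sequences, in which every short subword recurs constantly.

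To our knowledge, no bound of the form $o(n)$ was known for a typical word. The closest earlier results are of two kinds. First, the unary language $\{a^i:i\ne n\}$ needs only $\Theta(\sqrt n)$ nondeterministic states; see Gasarch \emph{et al.}\ \cite{GMX}. This gives $\mu(ba^nb)=O(\sqrt n)$, but it involves only one length and one delimiter. Second, Kao, Rampersad and Shallit \cite{KRS} found labeled graphs whose shortest missing word is exponentially long. In our problem the missing words must be exactly those containing a prescribed word.

We borrow several tools. Looking for a word without short periods at just one residue modulo a prime is Robson's device for separating words \cite{Rob}. It was developed further by Chase \cite{Cha}, and Bathie \cite{Bat} uses a matcher similar to the ring of Section~II. The residue count in Lemma~\ref{barrier} is the argument of Gallagher's larger sieve \cite{Gal}. The sampling in Lemma~\ref{tests} is in the spirit of string synchronizing sets \cite{KK}. Attaching sets of positions to states, as in Section~IV, is the viewpoint of the universal automaton \cite{LS}.

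The paper is arranged as follows. Section~II adds residues to the CMR construction. Section~III uses this to build two kinds of small graphs: one replaces a long path, and the other certifies that a text has departed from $w$. Section~IV proves the main theorem by lengthening the forbidden word in stages. Section~V determines the extreme values of $\mu$ over arbitrary words.

\section{The Ring Construction}

For a word $x=x_0x_1\ldots$, we write $x[i,j)=x_i\ldots x_{j-1}$, and $|x|$ for its length. The empty word is $\epsilon$. A graph $\cG$ has $|\cG|$ states. It \emph{reads} $x$ if $x$ labels a path, and \emph{blocks} $x$ otherwise. It \emph{covers} $u$ if it reads every word in $\cS_u$. Thus $\cG$ presents $\cS_w$ iff it covers $w$ and blocks $w$. We allow \emph{empty edges}, labeled $\epsilon$, since the usual procedure removes them without adding states.

In Sections~II--IV, unless stated otherwise, $w$ is an $E$-power-free word of length $n\ge n_0$, where $n_0$ is a large absolute constant. The notation $\tO(f)$ means $O(f\cdot(E\log n)^C)$, where $C$ is absolute and the implied constant depends only on $q$. Set
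\[
\Lambda=\ln n,\quad J=\lceil52\Lambda^2\rceil,\quad K=16J,\quad M=\lceil E\Lambda\rceil+3 .
\]
We take $n_0$ large enough that $K\le n$.

\begin{lemma}\label{basic}
Let $x$ be a subword of $w$.
\begin{itemize}
\item[(i)] Two occurrences in $x$ of a word of length $h\ge1$ begin more than $h/E$ apart. So there are at most $E|x|/h$ occurrences.
\item[(ii)] For any word $y$, fewer than $M$ prefixes of $x$ are suffixes of $y$. In particular, $x$ has fewer than $M$ periods.
\end{itemize}
\end{lemma}

\pf Occurrences at distance $d\le h/E$ would give a subword with period $d$ and length at least $Ed$. This proves (i). If prefixes of lengths $j>j'$ are both suffixes of $y$, then $x[0,j)$ has period $j-j'$. Hence $j'<(1-1/E)j$, which gives (ii). \qed

Let $p$ be a prime. A \emph{rule} is a pair $(r,z)$, where $r$ is a residue modulo $p$ and $z$ is a non-empty word. A word $x$ \emph{violates} this rule \emph{in phase} $\phi$ if $z$ occurs in $x$ at a position $i$ with $\phi+i\equiv r$. The \emph{size} of a finite set $R$ of rules is the number of pairs $(r,y)$ such that $y$ is a non-empty proper prefix of $z$ for some $(r,z)\in R$.

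The \emph{ring} of $R$ is the following graph.
\begin{itemize}
\item Its states are the pairs just counted, together with the $p$ pairs $(r,\epsilon)$. The \emph{residue} of $(r,y)$ is $r+|y|$.
\item An edge labeled $c$ leaves $(r,y)$ unless $yc$ violates a rule in phase $r$. It ends at $(r+k,y')$, where $y'$ is $yc$ with its first $k$ letters removed, and $k$ is the least value for which this pair is a state.
\end{itemize}
Every edge adds one to the residue. As in the CMR construction, induction shows that the current state records the longest suffix of the input that forms a state. This gives the following.

\begin{lemma}\label{ring}
A word that violates a rule in phase $\phi$ cannot be read from any state of residue $\phi$. A word that violates no rule in phase $\phi$ can be read from $(\phi,\epsilon)$.
\end{lemma}

We use Finsler's inequality \cite{Fin}: for every integer $T\ge2$, the interval $(T,2T]$ contains more than $T/(3\ln 2T)$ primes. We also use the fact that a non-zero integer of absolute value at most $T^2$ is divisible by at most one of these primes.

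The next lemma gives a small ring that reads one word and blocks a somewhat longer one.

\begin{lemma}\label{barrier}
Let $W$ be a subword of $w$, let $v$ be any word, and let $T\ge2$ be an integer. Suppose that
\[
T^2\ge E|W|\quad\text{and}\quad |W|\ge K\max(|v|,T).
\]
Then for at least three quarters of the primes $p\in(T,2T]$ there is a set of rules, of size at most $2JT$, with the following properties. The word $v$ violates no rule in phase $0$, and $W[T,|W|-T)$ violates some rule in every phase.
\end{lemma}

\pf Put $N=|W|$ and $W'=W[T,N-T)$. A \emph{window} is an occurrence of a word of length $T$. There are at least $N/2$ windows in $W'$, and by Lemma~\ref{basic} each word accounts for at most $EN/T\le T$ of them.

Go through $\Sigma^T$ in lexicographic order, closing an interval as soon as it accounts for at least $T$ windows of $W'$. Add any remainder to the last interval. This partitions $\Sigma^T$ into at least $N/(8T)\ge2$ intervals. Append $T$ arbitrary letters to $v$, and consider the $|v|$ windows that begin in $v$. Some interval $I$ accounts for at most $8T|v|/N\le8T/K$ of them. Let $Y$ be a set of $T$ positions of $W'$ at which windows from $I$ begin.

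Since $2T\le n$, there are at least $T/(3\Lambda)$ primes in $(T,2T]$. On average over these primes, at most $3\Lambda T$ ordered pairs of distinct elements of $Y$ are congruent modulo $p$. For three quarters of the primes, there are at most $12\Lambda T$ such pairs. Fix such a $p$. By the Cauchy--Schwarz inequality, the number of residue classes met by $Y$ is at least
\[
\frac{T^2}{T+12\Lambda T}\ge\frac{p}{26\Lambda}.
\]

Choose $J$ residues independently and uniformly. For a fixed $\phi$, they all miss $Y+\phi$ with probability at most $e^{-J/(26\Lambda)}\le n^{-2}$. The probability that a window from $I$ begins in $v$ at one of the chosen residues is at most $8J/K=1/2$. So some choice meets $Y+\phi$ for every $\phi$, and misses all these windows of $v$.

Take the rules $(r,z)$ in which $r$ is a chosen residue and $z$ is minimal, in the prefix order, among words all of whose extensions to length $T$ lie in $I$. They have the required properties. A proper prefix of such a $z$ has extensions both inside and outside $I$, so it is a prefix of an endpoint of $I$. Hence the size is at most $2JT$. \qed

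\section{Some Useful Links}

A \emph{link} is a labeled graph with two distinguished states: an \emph{entry} with no incoming edges and an \emph{exit} with no outgoing edges. A link is \emph{faithful to} $v$ if $v$ labels a path from entry to exit, and
\begin{itemize}
\item a path from the entry, labeled by a prefix of $v$, ends at the exit iff its label is $v$;
\item a path to the exit, labeled by a suffix of $v$, starts at the entry iff its label is $v$.
\end{itemize}
A simple path spelling $v$ is an example. Faithful links joined in series are faithful to the concatenation of their words.

\begin{lemma}\label{piece}
Let $v$ and $W$ be non-empty subwords of $w$ with $|W|=K|v|$. There is a link with $\tO(\sqrt{|v|})$ states that is faithful to $v$ and blocks $W$. If $|v|=1$, it is a single edge.
\end{lemma}

\pf Put $l=|v|$ and $T=\lceil\sqrt{EKl}\,\rceil$. If $l\le2T$, use a simple path. Otherwise let $z_1$ and $z_2$ be the prefix and suffix of $v$ of length $T$. Each occurs in $v$ at most $El/T\le T/K$ times.

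Discard the primes in $(T,2T]$ modulo which another occurrence of $z_1$ begins at $0$, or another occurrence of $z_2$ begins at $l-T$. The fraction discarded is at most $6\Lambda/K<3/4$. So Lemma~\ref{barrier} applies to some remaining prime $p$. Add $(0,z_1)$ and $(l-T,z_2)$ to its rules, and form the ring.

Attach a path spelling $z_1$ from the entry to $(T,\epsilon)$. Attach a second path spelling $z_2$ and ending at the exit, whose first edge may leave from any ring state of residue $l-T$. The link has $O(JT)$ states. It blocks $W$, since a path labeled $W$ would read $W[T,|W|-T)$ inside the ring. It reads $v$ from entry to exit, since $v[T,l-T)$ violates no rule in phase $T$.

Extend the residues to the two attached paths, so that every edge adds one. Consider a path from the entry labeled $v[0,j)$. If it ends at the exit, then $z_2$ occurs at $j-T$ and $j\equiv l$, so $j=l$. Conversely, suppose $j=l$. The last state has residue $l$ and lies beyond the first attached path. It is not in the ring, since then the last $T$ edges would violate $(l-T,z_2)$. As $T<p$, the only state of residue $l$ on the second path is the exit. Paths to the exit are treated in the same way, using $z_1$. \qed

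A \emph{long edge} labeled $v$ is a path spelling $v$ whose inner states meet no other edges. Its two ends may coincide.

\begin{proposition}\label{exact}
Suppose that $\cG$ blocks $w$ and has a long edge labeled by a subword $v$ of $w$. Its inner states can be replaced by $\tO(\sqrt n)$ states so that the new graph blocks $w$ and reads every word that $\cG$ reads.
\end{proposition}

\pf By cutting the edge into at most $2K$ parts, we may assume that $K|v|\le n$.

For each $i$, mark the first letter of $v$, if there is one, at which $v$ and $w[i,n)$ disagree. Partition $v$ into blocks, namely the marked letters and the maximal unmarked stretches. By Lemma~\ref{basic}, there are at most $\min(h,En/h)\le\sqrt{En}$ marks at positions in $[h,2h)$. The unmarked blocks just before them have total length at most $2h$. By Cauchy--Schwarz, the square roots of their lengths sum to at most $\sqrt{2En}$. Letting $h$ run through the powers of two, we see that the square roots of all the block lengths sum to $\tO(\sqrt n)$.

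Form a second partition in the mirror-image way, comparing $v$ from its right end with each $w[0,j)$. Let $v^{(1)},\ldots,v^{(k)}$ be the pieces of the common refinement. Each piece lies in a block that has the same right end, and different pieces give different blocks. Hence $\sum_s|v^{(s)}|^{1/2}=\tO(\sqrt n)$.

Write a prefix of $w$ as $W_1\ldots W_k$, with $|W_s|=K|v^{(s)}|$. Apply Lemma~\ref{piece} to each pair $v^{(s)},W_s$, and join the links in series. The result is faithful to $v$ and has $\tO(\sqrt n)$ states. It also has the following properties.

\emph{It blocks $w$.} By induction on $s$, a path labeled $W_1\ldots W_s$ must have its last edge beyond the $s$th link. For $s=k$ this is impossible.

\emph{A subword of $w$ read from the entry is a prefix of $v$.} The subword cannot properly extend $v$, as the path is at the exit after reading $v$. If it disagrees with $v$, the first disagreement is at a marked letter. By faithfulness, the path has then arrived at the single edge for that letter, and cannot continue.

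\emph{A subword of $w$ read into the exit is a suffix of $v$.} This is symmetric.

Substitute this link for the long edge. Every word read before is a subword of the label of a path that uses the long edge only in full, so it is still read. Now suppose that $w$ labels a path in the new graph. This path does not stay inside the link. Each complete passage through the link spells $v$. An incomplete initial passage spells a suffix of $v$, and an incomplete final passage spells a prefix. So $\cG$ reads $w$, a contradiction. \qed

We next construct tests such that every text passes one of them, while each test is passed at few places in $w$. Put $\ell=\lceil3E\sqrt n\rceil$.

\begin{lemma}\label{tests}
There is a graph with $\tO(\sqrt n)$ states and no path longer than $\ell$, having a terminal state and a set of states called \emph{tests}, such that the following hold.
\begin{itemize}
\item[(i)] Every word of length $\ell$ has a prefix that labels a path from some test to the terminal.
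\item[(ii)] For a test $\tau$, let $D_\tau$ be the set of $x$ such that some $w[x,y)$ labels a path from $\tau$ to the terminal. Then $|D_\tau|\le\sqrt n$.
\end{itemize}
\end{lemma}

\pf Call a word \emph{frequent} if it occurs more than $\sqrt n$ times in $w$. By Lemma~\ref{basic}, frequent words are shorter than $E\sqrt n$.

Put $P_1=\Sigma$. For each power of two $h\ge2$ with $2h<E\sqrt n$, we choose a set $P_h$ of frequent words of length $h$. We require that every frequent word of length $2h$ contains a member of $P_h$, and that the members occur at most $6E\Lambda n/h$ times in $w$ in total.

To see that this is possible, select each frequent word of length $h$ independently with probability $\min(1,3E\Lambda/h)$. A frequent word of length $2h$ has more than $h/E$ distinct subwords of length $h$, all frequent. So it contains no selected word with probability at most $n^{-3}$, and there are at most $n$ words to consider. The bound on occurrences holds with probability at least $1/2$.

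For $z\in P_h$, partition the words of length $4h$ that begin with $z$ into lexicographic intervals, greedily. A frequent word forms an interval by itself. Otherwise we take the longest interval whose words occur at most $\sqrt n$ times in total, and call it \emph{light}. Two consecutive intervals account for more than $\sqrt n$ occurrences. So if $z$ occurs $k$ times, it yields at most $1+2k/\sqrt n$ intervals. In all, $P_h$ yields $\tO(\sqrt n/h)$ light intervals.

For each light interval, build a graph with $O(h)$ states that reads exactly its words from a start state to the common terminal. It need only record the depth, and whether the input so far agrees with each endpoint. Precede the start state by a chain of $2h$ states in which every step accepts every letter. The tests are the start states and the chain states. Thus a test skips a fixed number of letters, at most $2h$, and then requires a word from one light interval. This proves (ii). Paths have length at most $6h\le\ell$, and there are $\tO(\sqrt n)$ states.

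For (i), let $t$ have length $\ell$. Suppose that a member of $P_h$ begins in $t$ at a position $x\le2h$, as is true for $h=1$. If $t[x,x+4h)$ lies in a light interval, we are done. Otherwise it is frequent. Then $P_{2h}$ is defined, and one of its members begins in $t$ at a position at most $x+2h\le4h$. We repeat with $2h$ in place of $h$. The process must stop, since $h$ is bounded. \qed

The last link lets a text leave $w$ at an arbitrary letter. A ring knows the position modulo a prime, and a test confines it to a small set. Together they can certify that the letter is wrong. Put
\[
T_0=\lceil12\Lambda M\sqrt n\rceil,\qquad L=3KT_0=\tO(\sqrt n).
\]

\begin{proposition}\label{mismatch}
Let $\eta$ be an integer with $L\le\eta\le n$, and put $m=\lfloor\eta/(3K)\rfloor$. Let $v$ be a word with $|v|\le m$. Let $A$ be a set of at most $M$ integers in $[0,n-\eta]$, such that $v$ occurs in $w$ at every $i\in A$ with $i\ge m$. Then there is a link with $\tO(\sqrt n)$ states and the following properties.
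\begin{itemize}
\item[(i)] If $r<|v|$, $c\ne v_r$ and $t\in\Sigma^\ell$, then $v[0,r)\,c\,t'$ labels a path from entry to exit, for some prefix $t'$ of $t$.
\item[(ii)] Let $w[i,j)$ label a path in the link. Suppose that either $i=0$, or $i\in A$ and the path starts at the entry. Then $j<n$. If the path ends at the exit, then $j\le\eta$.
\end{itemize}
\end{proposition}

\pf Note that $\ell\le T_0\le m$. Apply Lemma~\ref{barrier} to $v$, with $T=T_0$, for each of the words
\[
W_1=w[m,m+Km),\quad W_2=w[n-\eta,n-\eta+Km).
\]
At least half of the primes in $(T_0,2T_0]$ work for both; call them \emph{good}. For a good prime, the union of the two sets of rules gives a ring with $\tO(\sqrt n)$ states. It reads $v$ from $(0,\epsilon)$ and blocks both $W_1$ and $W_2$.

Say that $p$ \emph{accepts} a triple $(r,c,\tau)$ if there are no $i\in A$ and $x$ with
\[
i\ge m,\quad x\equiv i+r \!\!\pmod p,\quad w_x=c,\quad x+1\in D_\tau .
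\]
Suppose that $r<|v|$ and $c\ne v_r$. Then $w_x=c$ forces $x\ne i+r$. So a prime that does not accept the triple divides one of at most $M\sqrt n$ non-zero differences, each of absolute value less than $n$. By the choice of $T_0$, this excludes at most a quarter of the primes. A random good prime therefore accepts the triple with probability at least $1/2$. By a union bound, there is a list of $\tO(1)$ good primes such that each of these triples is accepted by a prime on the list.

The link consists of the rings for the listed primes and the graph of Lemma~\ref{tests}, whose terminal is the exit. Empty edges join the entry to $(0,\epsilon)$ in each ring. Whenever $p$ accepts $(r,c,\tau)$, an edge labeled $c$ goes to $\tau$ from every state of residue $r$ in the ring for $p$. Property (i) follows from Lemma~\ref{tests}(i).

For (ii), first let $i<m$. The path cannot read $W_1$ in a ring, and it has at most $\ell$ edges in the test graph. So $j\le m+Km+\ell<\eta$. Now let $i\ge m$, so that the path starts at the entry. Using $W_2$, we get $j\le n-\eta+Km+\ell<n$. If the path leaves a ring on the letter $w_x$ and goes to $\tau$, then $(x-i,w_x,\tau)$ is accepted by the prime of that ring. Hence $x+1\notin D_\tau$, and the path does not reach the exit. \qed

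\section{The Case of a Power-Free Forbidden Word}

We prove that graphs block $w$ by tracking which prefixes of $w$ can end at each state. For $A\subseteq\{0,\ldots,n-1\}$ and $c\in\Sigma$, put
\[
A\cdot c=\{0\}\cup\{i+1:\ i\in A,\ w_i=c\}.
\]
We regard $A\cdot c$ as undefined if this set contains $n$, and extend the notation to words letter by letter. Thus $\{0\}\cdot x$, when defined, is the set of $j$ such that $w[0,j)$ is a suffix of $x$.

The following lemma lengthens the covered word at an additive cost. In case (b) the extension may be long, provided there is room to spare at both ends of $w$.

\begin{lemma}\label{extend}
Put $\Delta=\lfloor n/(6E)\rfloor$, and let $0\le\alpha\le\Delta$ and $n-\Delta\le\beta<\gamma\le n$. Suppose that $\cG$ covers $u=w[\alpha,\beta)$ and blocks $w[\eta,n)$, where either
\begin{itemize}
\item[(a)] $\eta=0$ and $\gamma-\beta\le8L$; or
\item[(b)] $\eta\ge L$, $\gamma-\beta\le4\eta$ and $\gamma\le n-\eta$.
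\end{itemize}
Then some graph with $|\cG|+\tO(\sqrt n)$ states covers $w[\alpha,\gamma)$ and blocks $w$.
\end{lemma}

\pf The new graph follows $\cG$, and takes a detour around each occurrence of $u$.

\emph{The sets.} For a state $s$ of $\cG$, let $A(s)$ consist of $0,\ldots,\eta$ and those $i>\eta$ for which $w[\eta,i)$ labels a path ending at $s$. Then $n\notin A(s)$, and
\begin{equation}\label{valid}
A(s)\cdot c\subseteq A(s')\quad\text{for every edge } s\xrightarrow{c}s'.
\end{equation}

Put $\sigma=\alpha+\Delta$ and $v=w[\sigma,\beta)$. Since $n-|v|\le3\Delta<|v|/E$, Lemma~\ref{basic} shows that $v$ occurs only once in $w$. Define
\begin{align*}
U&=\{i<n:\ w[i,n)\text{ is not a prefix of }v\},\\
X_b&=\{b\}\cup\bigl(\{0\}\cdot w[\sigma,b)\bigr),\qquad \beta\le b<\gamma .
\end{align*}
Then $|X_b|\le M$, and $X_b\cdot w_b=X_{b+1}$ if $b+1<\gamma$. We need two observations.

First, if $A\cdot x$ is defined and $x$ ends with $v$, then $A\cdot x\subseteq X_\beta$. Indeed, let $j\in A\cdot x$. If $j\ge|v|$, then $w[0,j)$ ends with $v$, so $j=\beta$. Otherwise $w[0,j)$ is a suffix of $v$.

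Second, if $\cG$ reads all but the last letter of $v$ from $s$, then $A(s)\subseteq U$. Indeed, $v$ is not a suffix of $w$. So for $i\notin U$ the word $w[i,n)$ can be read from $s$, and (\ref{valid}) gives $i\notin A(s)$.

\emph{The anchors.} In case (a), call every $b\in[\beta,\gamma)$ \emph{critical}. In case (b), put $m=\lfloor\eta/(3K)\rfloor$, and call $b$ critical if some $i\in X_b$ with $i\ge m$ has $w_i\ne w_b$. The \emph{anchors} are the following members of $[\beta,\gamma)$: the number $\beta$, each critical $b$ and its successor, and in case (b) the multiples of $m$. For an anchor $a$, let $a'$ be the next anchor, or $\gamma$ if there is none.

In case (b) there are only $\tO(1)$ anchors. To see this, let $i$ witness that $b$ is critical, and put $y=b-i\ge\sigma$. Then $w[y,n)$ first disagrees with $w$ at the letter $w_b$, so $y$ determines $b$. If $y\le\beta$, then $\beta-y\in X_\beta$. Otherwise $w[0,m)$ occurs at $y$, within $w[\beta,\gamma)$. So there are at most $M+E(\gamma-\beta)/m$ critical numbers, and $(\gamma-\beta)/m\le24K$.

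\emph{The graph.} Add to $\cG$ a state $U$ and a state $X_a$ for each anchor $a$. Add also the following.
\begin{enumerate}
\item An empty edge from each $s$ with $A(s)\subseteq U$ to $U$.
\item A long edge labeled $v$ from $U$ to $X_\beta$.
\item For each period $d<|u|$ of $u$, a long edge from $X_\beta$ to itself labeled by the suffix $x$ of $u$ of length $d$, provided $X_\beta\cdot x$ is defined.
\item A long edge labeled $w[a,a')$ from $X_a$ to $X_{a'}$, whenever $a'<\gamma$.
\item For critical $a$, an edge labeled $c$ from $X_a$ to each $s$ with $X_a\cdot c\subseteq A(s)$.
\item For each non-critical anchor $a$, the link of Proposition~\ref{mismatch} for the set $X_a$ and the word $w[a,a')$. Its entry is $X_a$, and its exit has empty edges to all states of $\cG$.
\end{enumerate}
In 6), the hypotheses of the proposition hold because $a'-a\le m$, no member of $[a,a')$ is critical, and $\gamma\le n-\eta$.

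\emph{The graph blocks $w$.} Each edge in 1)--5), with label $x$, goes from a state with set $A$ to a state whose set contains $A\cdot x$. For 2), this is the first observation. The same observation applies to 3), since $X_\beta\cdot x=\{0,\sigma\}\cdot vx$ and $vx$ ends with $v$. Give the inner states of long edges the corresponding intermediate sets. All these sets contain $0$ and omit $n$.

Now follow a path labeled $w[0,j)$. By induction, whenever the path is at a state that has a set, the number of letters read lies in that set. For passages through the links in 6), this follows from Proposition~\ref{mismatch}(ii), since every $A(s)$ contains $0,\ldots,\eta$. That proposition also gives $j<n$ if the path ends inside a link. So $j<n$ in all cases.

\emph{The graph covers $w[\alpha,\gamma)$.} Let $t$ avoid this word. Append to $t$ a run of $2n$ copies of a letter other than $w_{\gamma-1}$. Then $t$ still avoids the word, and every occurrence of $u$ is followed by at least $n$ letters. We may assume that $u$ occurs. Let its occurrences end at times $e_1<\cdots<e_k$, where time counts letters read, and put $e_{k+1}=|t|+1$.

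Choose a path $\pi_0$ in $\cG$ for $t[0,e_1-1)$, and a path $\pi_r$ for $t[e_r-|v|,e_{r+1}-1)$ when $1\le r\le k$. These exist because the words avoid $u$. Follow $\pi_0$ until time $e_1-|v|$. By the second observation, we can then use 1) and 2) to reach $X_\beta$ at time $e_1$.

Suppose that we are at $X_\beta$ at time $e_r$. If $r<k$ and $e_{r+1}-e_r<|u|$, then $x=t[e_r,e_{r+1})$ has the form in 3). The set $X_\beta\cdot x$ is defined, since otherwise $ux$ would contain $w[\alpha,\gamma)$. So we can return to $X_\beta$ at time $e_{r+1}$.

Otherwise, note that after time $e_r$ the text departs from $w[\beta,\gamma)$. Say it first does so by having $c$ in place of $w_b$. Use 4) to reach $X_a$, where $a$ is the last anchor with $a\le b$.

If $a$ is critical, then $b=a$ and $X_a\cdot c=\{0\}\cdot w[\sigma,a)c$. By (\ref{valid}), this lies in $A(s)$, where $s$ is the state of $\pi_r$ just after the letter $c$. So we join $\pi_r$ by 5). If $a$ is not critical, we join $\pi_r$ by 6), at most $\ell\le\eta$ letters after $c$.

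Either way, we have joined $\pi_r$ by time $e_r+\gamma-\beta+\eta\le e_r+\Delta$. If $r=k$, follow it to the end. If $r<k$, then
\[
e_r+\Delta\le e_{r+1}-|u|+\Delta=e_{r+1}-|v|.
\]
So we can follow $\pi_r$ until time $e_{r+1}-|v|$, and use 1) and 2) again. Hence $t$ is read.

\emph{The size.} There are $\tO(\sqrt n)$ anchors and $\tO(1)$ links of type 6). Only $\tO(1)$ long edges have length greater than one, and their labels are subwords of $w$. Replacing them one at a time by Proposition~\ref{exact} completes the proof. \qed

Reversing all words and edges gives a mirror image of Lemma~\ref{extend}, which extends the covered word to the left.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that every $E$-power-free word $w$ of length $n\ge2$ satisfies
\[
\mu(w)=O\bigl(\sqrt n\,(E\log n)^C\bigr),
\]
where the implied constant depends only on $q$.
\end{theorem}

\pf If $n<\max(2n_0,12E)$, use the CMR presentation. Otherwise write $w_{x,y}=w[x,n-y)$. Let $\delta_0$ be the largest power of two not exceeding $n/(12E)$. Start with a smallest presentation of the system that forbids $w_{\delta_0,\delta_0}$, and put $\delta=\delta_0$.

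Suppose that $\delta\ge8L$, and put $\eta=\delta/8$. Suppose that the current graph covers $w_{8\eta,8\eta}$ and blocks $w_{4\eta,4\eta}$, as it does at the start. Apply Lemma~\ref{extend}(b) with $w_{3\eta,3\eta}$ in the role of $w$. This gives a graph that covers $w_{8\eta,4\eta}$ and blocks $w_{3\eta,3\eta}$. Then apply the mirror image with $w_{2\eta,2\eta}$ in the role of $w$. This gives a graph that covers $w_{4\eta,4\eta}$ and blocks $w_{2\eta,2\eta}$.

Both words used in the role of $w$ have length between $n/2$ and $n$. So their values of $\Delta$ are at least $\delta$, and their values of $L$ are at most $\eta$, as the lemma requires. We have thus halved $\delta$ at a cost of $\tO(\sqrt n)$ states.

After $O(\log n)$ halvings, we have $\delta<8L$ and a graph that covers $w_{\delta,\delta}$ and blocks $w$. Apply Lemma~\ref{extend}(a) to $w$, so as to cover $w_{\delta,0}$. Then apply its mirror image, so as to cover $w$. We conclude that
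\[
\mu(w)\le\mu(w_{\delta_0,\delta_0})+\tO(\sqrt n).
\]
The word $w_{\delta_0,\delta_0}$ is $E$-power-free, and its length is at most $(1-1/(12E))n$. So $O(E\log n)$ applications of this inequality bring us to the first case. \qed

\begin{corollary}\label{typical}
Fix $q$. For all but a fraction $o(1)$ of the words $w\in\Sigma^n$,
\[
\sqrt{n/(2q)}<\mu(w)\le\sqrt n\,(\log n)^{O(1)}.
\]
\end{corollary}

\pf There are $2^{qs^2}$ labeled graphs on $s$ given states, and $\cS_w$ determines $w$. So at most $2^{n/2}$ words fail the lower bound. A random word contains an $E$th power with probability at most $\sum_{d\ge1}nq^{-(E-1)d}$. This is $o(1)$ for $E=\lceil3\log_qn\rceil$, and Theorem~\ref{main} gives the upper bound. \qed

The number of binary cube-free words grows exponentially with their length \cite{Bra}. The same count therefore shows that, for each fixed $E\ge3$, Theorem~\ref{main} is sharp up to its logarithmic factor.

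\section{The Case of an Arbitrary Forbidden Word}

We now drop the assumption that $w$ is power-free. Two elementary lower bounds hold for all words.

\begin{proposition}\label{lower}
Every $w\in\Sigma^n$, $n\ge1$, satisfies $\log_2(n+1)\le\mu(w)\le n$. If $w$ begins or ends with $u^r$, where $u\ne\epsilon$, then $\mu(w)\ge r$.
\end{proposition}

\pf The upper bound is the CMR presentation. In any presentation, consider for each $i<n$ the non-empty set of end states of paths labeled $w[0,i)$. Suppose that the sets for $i<j$ are equal. The graph reads $w[0,i)w[j,n)$, which is shorter than $w$, so it also reads $w$. Hence the $n$ sets are distinct, and $n\le2^{\mu(w)}-1$.

If $w=u^ry$, take a path labeled $u^{r-1}y$. Its states after $u^0,\ldots,u^{r-1}$ are distinct, since otherwise repeating a cycle would produce $w$. The case of a suffix is symmetric. \qed

In particular $\mu(a^n)=n$, so the dependence on $E$ in Theorem~\ref{main} cannot be removed. The logarithmic bound is also attained, up to a constant. The proof uses the device of placing an automaton between delimiters; compare \cite{RSX}.

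\begin{theorem}
For fixed $q$, $\min_{w\in\Sigma^n}\mu(w)=\Theta(\log n)$.
\end{theorem}

\pf Let $0,1\in\Sigma$. Write $n=2N+6+j$ with $j\in\{0,1\}$, and put $k=\lceil\log_2(N+1)\rceil$. Let $v$ consist of the first $N$ terms of a binary linear recurring sequence of order $k$ and period $2^k-1$. Its subwords of length $k$ are all distinct. Let $y$ and $z$ be the first and the last of them.

A binary word differs from $v$ iff it does not begin with $y$, or does not end with $z$, or contains $z$ before its end, or violates the recurrence somewhere. Each condition is recognized by a nondeterministic automaton with $O(k)$ states. Put
\[
w=111\;0v_0\;0v_1\cdots0v_{N-1}\;0^j\;011 .
\]
A word of the wrong format is recognized with $O(1)$ states. So there is an automaton $\mathcal A$ with $O(k)$ states that accepts exactly $\Sigma^*\setminus\{w\}$. Note that $111$ occurs in $w$ only at the start, and $011$ only at the end.

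A state of our presentation records the last two letters and a \emph{mode}, which is ``idle'', ``waiting'', or a state of $\mathcal A$. A letter that completes $111$ resets the mode, either to waiting or to a state that $\mathcal A$ can reach on $111$. A letter that completes $011$ is allowed only if the mode is idle or can move to an accepting state on that letter. The mode then becomes idle. Any other letter advances a state of $\mathcal A$ and leaves the other two modes unchanged.

This graph blocks $w$, since the mode is reset after three letters and the last letter is then disallowed. To read a word of $\cS_w$, start idle with $00$ recorded. After each $111$, look at the next occurrence of $111$ or $011$. If it is $011$, follow an accepting run of $\mathcal A$ on the stretch from that $111$ through that $011$. Otherwise wait. So $\mu(w)=O(k)$, and Proposition~\ref{lower} gives the matching lower bound. \qed

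\emph{Remark\/}: Known results show that these savings are not available to encoders. A presentation is \emph{lossless} if distinct paths with the same two ends have distinct labels. If $\cS_w$ is irreducible, a lossless presentation has an irreducible component that presents $\cS_w$ and has the same entropy \cite{MRS}. Kitchens \cite{Kit} showed that the non-zero eigenvalues of an equal-entropy finite-type factor of an irreducible shift of finite type occur, with multiplicity, among those of the shift itself. For $\cS_w$ they are the roots of $(t-q)\phi_w(t)+1$, where $\phi_w$ is the correlation polynomial \cite[Eq.~(2)]{CMRW}. This polynomial has degree $n$ and a non-zero constant term. So every lossless presentation has at least $n$ states.

We have not tried to optimize the exponent $C$, and we do not know whether the logarithmic factor in Corollary~\ref{typical} is needed. Also, Theorem~\ref{main} restricts powers everywhere in $w$, while Proposition~\ref{lower} detects them only at the two ends. Let $e(w)$ be the largest $r$ such that $w$ begins or ends with an $r$th power. Whether $\mu(w)\le(\sqrt n+e(w))(\log n)^{O(1)}$ for every word is left open.

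\end{document}
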